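\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ball}{\mathrm{B}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\opt}{opt}
\title{The Price of Temporal Coherence in Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how fast an accurate dendrogram must change when the unlabeled point set
it describes changes slowly. Suppose that successive point sets are within
Hausdorff distance $\delta$, and that each has an ultrametric fit of additive
error $\chi$. If we allow error $(1+\eps)\chi$, and let corresponding points be
$\lambda$ apart, then the best worst-case distortion between successive
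dendrograms is
\[
  \Theta\Bigl(\delta+\frac{(1-\eps)\chi\delta}{\min\{\lambda,\,\eps\chi+\delta\}}\Bigr)
\]
for all $0\le\eps\le1$ and $\lambda\ge\delta$. An online algorithm attains this
bound in every metric space. We also consider methods which see one point set at
a time. On $n$ points, an optimal fit forces a Gromov--Hausdorff Lipschitz
constant of $\Theta(n)$, while a $(1+\eps)$-approximate fit can be computed in
polynomial time with constant $O(\eps^{-1}\log n)$.
\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set by a tree whose merge heights
approximate the distances between its points. When the data evolves, one wants
each tree to be accurate, and also to resemble the tree before it.

Dey, Rossi, and Sidiropoulos~\cite{DRS} formalized these goals for sequences of
unlabeled point sets. Suppose that the sets move by at most $\delta$ per step, and
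that each can be fitted with error $\chi$. They show that the optimal fits of
Farach, Kannan, and Warnow~\cite{FKW} then have distortion at most
$2\chi+2\delta$ per step. This bound stays large even when the data barely moves.
Single linkage has distortion at most $2\delta$, by the stability theorem of
Carlsson and M\'emoli~\cite{CM}, but its error is twice the optimum. The loss comes
from long chains of close points, and Mart\'inez-P\'erez~\cite{MP} shows that a
broad family of rules for breaking chains is unstable. Trade-offs between quality
and speed of change have been studied for other problems on moving
points~\cite{MSVW}. For unlabeled dendrograms we know of no earlier guarantee
which beats the factor $2$ and has distortion tending to zero with $\delta$,
uniformly in the number of points.

We ask whether this factor of $2$ is the price of temporal coherence. It is, if a
point may correspond only to points within distance $O(\delta)$. With
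correspondences of longer range, error $(1+\eps)\chi$ is compatible with
distortion $O(\delta/\eps)$. We determine the whole trade-off up to absolute
constants. We then show that, at the cost of a factor of the doubling dimension,
the bound $O(\delta/\eps)$ can be reached with no memory of earlier point sets.

\subsection*{Problem formulation}

As in~\cite{DRS}, a \emph{dendrogram} on a finite metric space $(X,d)$ is a
pseudo-ultrametric $\mu$ on $X$. Thus
$\mu(x,z)\le\max\{\mu(x,y),\mu(y,z)\}$, and distinct points may share a leaf. The
\emph{error} of $\mu$ is $\max_{x,y}|d(x,y)-\mu(x,y)|$, and $\opt(X)$ is the least
possible error. The \emph{single linkage} dendrogram $s=s_X$ gives a pair the least
$r$ such that it is joined by a chain with steps of length at most $r$. The classes
of the relation $s\le r$ are the \emph{$r$-components}. A set is
\emph{$r$-separated} if its distinct points are more than $r$ apart.

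\paragraph*{Comparing dendrograms.}
A \emph{correspondence} is a relation $\C\subseteq X\times Y$ which projects onto
both factors. If $(x,y)\in\C$ we call $x$ and $y$ \emph{partners}. For
pseudometrics $\mu$ on $X$ and $\mu'$ on $Y$, the \emph{distortion} is
\[
  \dis(\mu,\mu';\C)=\max_{(x,y),(x',y')\in\C}|\mu(x,x')-\mu'(y,y')|.
\]
It is subadditive under composition of correspondences. Half of its minimum over
$\C$ is the Gromov--Hausdorff distance $d_{GH}$.

\paragraph*{Coherent version.}
A \emph{temporal-sampling} is a sequence $P_1,\dots,P_t$ of finite non-empty
subsets of a metric space $(M,d)$, called \emph{levels}. Its \emph{size} is
$\sum_i|P_i|$. It has \emph{speed} $\delta$ if successive levels are within
Hausdorff distance $\delta$. A correspondence between levels is
\emph{$\lambda$-local} if partners are at most $\lambda$ apart.

\begin{definition}
A \textsc{Coherent} $(\chi,\lambda,\rho)$-\textsc{Clustering} consists of
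dendrograms $\mu_i$ on $P_i$ of error at most $\chi$, and $\lambda$-local
correspondences $\C_i\subseteq P_i\times P_{i+1}$ with
$\dis(\mu_i,\mu_{i+1};\C_i)\le\rho$.
\end{definition}

The local and generalized versions of~\cite{DRS} correspond to $\rho=\infty$ and
$\lambda=\infty$, respectively.

\begin{definition}[Price of coherence]
Let $\chi,\delta>0$, $\eps\in[0,1]$, and $\lambda\in[\delta,\infty]$. We write
$\rho^*$ for the infimum of all $\rho$ such that every temporal-sampling of speed
$\delta$ with $\max_i\opt(P_i)\le\chi$ has a \textsc{Coherent}
$((1+\eps)\chi,\lambda,\rho)$-\textsc{Clustering}.
\end{definition}

Our main result is that $\rho^*=\Theta(\Phi(\chi))$, where
\[
  \Phi(\chi)=\delta+\frac{(1-\eps)\chi\delta}{\min\{\lambda,\,\eps\chi+\delta\}}.
\]
For $\eps=0$ this is $\chi+\delta$, so the bound of~\cite{DRS} has the right order
even without locality. For $\lambda=\eps\chi+\delta$ it is at most $\delta/\eps$.
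For fixed $0<\eps<1$ and $\delta\le\chi$, the best common bound on locality and
distortion is $\Theta(\sqrt{\chi\delta})$.

\paragraph*{Memoryless version.}
A \emph{method} assigns a dendrogram $\mu_X$ to each space $X$ in some class. It is
\emph{$(1+\eps)$-approximate} if $\mu_X$ always has error at most
$(1+\eps)\opt(X)$, and \emph{$K$-stable} if
\[
  d_{GH}\bigl((X,\mu_X),(Y,\mu_Y)\bigr)\le K\,d_{GH}(X,Y)
\]
throughout the class. A method may use the names of the points to break ties.
Stability implies that the unlabeled tree does not depend on these names.

It is asked in~\cite{DRS} whether optimal fits can be stable. For perturbations of
the metric on a fixed labeled set, a positive answer follows from the formula of
Chepoi and Fichet~\cite{CF}, which adds $\opt(X)$ to all nonzero single linkage
distances. We treat the unlabeled case, where points may split and merge.

\paragraph*{Overview.}
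Section~\ref{sec:lift} reduces accurate fitting to cutting a space into pieces of
small diameter. Section~\ref{sec:online} maintains such pieces over time and gives
the upper bound on $\rho^*$. Section~\ref{sec:lower} gives the matching lower
bound. Section~\ref{sec:stab} treats the memoryless version. We have not tried to
optimize constants.

\section{Cuts and Lifts}\label{sec:lift}

We begin with two known facts, whose short proofs we include.

\begin{lemma}[\cite{CM,CF,FKW}]\label{lem:known}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If a dendrogram satisfies $\mu\le d+e$ for a constant $e$, then
$\mu\le s+e$. Moreover, $\opt(X)=\frac12\max(d-s)$.
\item If $\dis(d_X,d_Y;R)\le\Delta$, then $\dis(s_X,s_Y;R)\le\Delta$ and
$|\opt(X)-\opt(Y)|\le\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ultrametric inequality along a chain gives $\mu\le s+e$. A dendrogram of error
$e$ therefore forces $d-e\le s+e$. Conversely, adding $\frac12\max(d-s)$ to $s$ off
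the diagonal gives error $\frac12\max(d-s)$. For (b), replacing the points of a
chain by partners lengthens each step by at most $\Delta$. The claim about $\opt$
then follows from (a).
\end{proof}

\paragraph*{Construction.}
For $a>0$, an \emph{$a$-cut} of $X$ is a dendrogram $\nu\le1$ such that
$\nu(x,y)=1$ whenever $d(x,y)>a$. Given an $a$-cut $\nu$ and a number $H\ge0$, put
\[
  L=H+2a,\qquad \psi(z)=\min\{1,(z-1)_+\},\qquad f(z)=L\,\psi(z/a)+(z-2a)_+,
\]
where $z_+=\max\{z,0\}$. The function $f$ is nondecreasing, vanishes on $[0,a]$,
and equals $z+H$ for $z\ge2a$. The \emph{lift} of $(\nu,a,H)$ is the dendrogram
\[
  \mu=\max\{f\circ s,\;L\nu\}.
\]
The first term raises single linkage by $H$ at large scales. The second separates
distant points which are joined by a fine chain.

\paragraph*{Analysis.}
We bound first the error of a lift, and then its distortion.

\begin{lemma}\label{lem:fit}
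The lift satisfies $|\mu-s|\le L$. If $H=(1-\eps)\opt(X)$ and $a\le\eps\opt(X)$,
then its error is at most $(1+\eps)\opt(X)$.
\end{lemma}
\begin{proof}
The definition gives $s-2a\le\mu\le s+L$. Hence $\mu-d\le L\le(1+\eps)\opt(X)$. A
pair with $d\le a$ has $d-\mu\le a$. A pair with $d>a$ has $\mu\ge s+H$, by the
term $L\nu$ if $s\le2a$, and by the term $f\circ s$ otherwise. For such a pair,
$d-\mu\le2\opt(X)-H=(1+\eps)\opt(X)$.
\end{proof}

Suppose that $z,z'\ge0$ and $a,a'>0$ satisfy $|z-z'|,|a-a'|\le\Delta$. The identity
$a(z/a-z'/a')=z-z'+(a'-a)z'/a'$ and its symmetric counterpart give
\begin{equation}\label{eq:ratio}
  \Bigl|\frac za-\frac{z'}{a'}\Bigr|\le
  \frac{\Delta}{\min\{a,a'\}}\Bigl(1+\min\Bigl\{\frac za,\frac{z'}{a'}\Bigr\}\Bigr).
\end{equation}

\begin{lemma}\label{lem:lift}
Let $\mu$ and $\mu'$ be the lifts of $(\nu,a,H)$ on $X$ and $(\nu',a',H')$ on $Y$.
Suppose that $\dis(d_X,d_Y;R)$, $|a-a'|$, and $|H-H'|$ are at most $\Delta$. Let
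$\C$ be a correspondence such that for each $(x,y)\in\C$ there is $(x,y')\in R$
with $s_Y(y,y')\le a'$. Then, with $\Lambda=\max\{L/a,L'/a'\}$,
\[
  \dis(\mu,\mu';\C)\le6\Lambda\Delta+L\dis(\nu,\nu';\C).
\]
\end{lemma}
\begin{proof}
Note that $\Lambda\ge2$ and $|L-L'|\le3\Delta$. Let $|z-z'|\le\Delta$. Since $\psi$
is $1$-Lipschitz and constant on $[2,\infty)$, inequality~\eqref{eq:ratio} gives
$|\psi(z/a)-\psi(z'/a')|\le3\Delta/\min\{a,a'\}$. Thus
\[
  |f(z)-f'(z')|\le3\Lambda\Delta+|L-L'|+3\Delta\le6\Lambda\Delta.
\]
By Lemma~\ref{lem:known}, $\dis(f\circ s_X,f'\circ s_Y;R)\le6\Lambda\Delta$. The
points $y,y'$ in the hypothesis are at distance zero under $f'\circ s_Y$, so this
bound also holds for $\C$. Further,
$\dis(L\nu,L'\nu';\C)\le L\dis(\nu,\nu';\C)+3\Delta$. The distortion of the maxima
is at most the larger of these two bounds.
\end{proof}

\section{Coherent Version}\label{sec:online}

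The main task is to maintain a cut while the points move. Fix a temporal-sampling
of speed $\delta$, and numbers $a_i\ge200\delta$ with $|a_{i+1}-a_i|\le2\delta$.
The number $a_i$ is revealed together with $P_i$. We follow a net which is repaired
only occasionally, an idea familiar from kinetic data structures~\cite{GGN}. Here
each repair must also be gradual, so we alternate between slowly splitting clusters
and slowly merging them.

\paragraph*{Algorithm.}
We work in rounds. A round which starts at level $T$ sets
$w=\lfloor a_T/(200\delta)\rfloor$ and $D=w\delta$. It ends at level $T+2w$, where
the next round starts. It receives a set $A$ and a map $c_0$ with the following
property:
\begin{quote}
$(*)$ $A\subseteq P_T$ is $4D$-separated, and $c_0:P_T\to A$ fixes $A$ pointwise and
moves no point by more than $40D$.
\end{quote}
The first round uses a maximal $4D$-separated set and a nearest point map.

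\begin{description}[itemsep=0pt]
\item[Step 1: Track a net.] Extend $A$ to a maximal $4D$-separated set
$B\subseteq P_T$. For $b\in B$ let $b_0=b$, and let $b_{j+1}$ be a point of
$P_{T+j+1}$ nearest to $b_j$. For $1\le j\le2w$ and $x\in P_{T+j}$, let $c_j(x)$ be
an element $b\in B$ which minimizes $d(x,b_j)$.

\item[Step 2: Split.] For $0\le j\le w$ define a dendrogram $u_j$ on $B$. Distinct
$b,b'$ have distance $j/w$ if $c_0(b)=c_0(b')$, and $1$ otherwise.

\item[Step 3: Merge.] Choose a maximal $B'\subseteq B$ whose positions at level
$T+w$ are $10D$-separated. Let $\pi(b)$ be an element of $B'$ nearest to $b$ at that
level. For $w<j\le2w$ and distinct $b,b'$, let $u_j(b,b')=2-j/w$ if
$\pi(b)=\pi(b')$, and $1$ otherwise.

\item[Step 4: Report.] As the levels arrive, output
\[
  \nu_{T+j}(x,x')=u_j(c_j(x),c_j(x')),\qquad
  \C_{T+j}=\{(x,y):u_j(c_j(x),c_{j+1}(y))=0\},
\]
the first for $0\le j\le2w$ and the second for $0\le j<2w$.

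\item[Step 5: Hand over.] Give the next round the set $\{b_{2w}:b\in B'\}$ and the
map $x\mapsto\bigl(\pi(c_{2w}(x))\bigr)_{2w}$.
\end{description}

\paragraph*{Analysis.}
We verify the cuts first, and then lift them.

\begin{lemma}\label{lem:moving}
Each $\nu_i$ is a well-defined $a_i$-cut. Each $\C_i$ is an $(a_i/2)$-local
correspondence with $\dis(\nu_i,\nu_{i+1};\C_i)\le404\delta/a_i$.
\end{lemma}
\begin{proof}
Consider a round which satisfies $(*)$. We have $200D\le a_T<400D$, and $a_i$
changes by at most $4D$ during the round. So $196D\le a_i\le404D$ throughout. The
parameter $w'$ of the next round satisfies
$\max\{1,\lfloor0.98w\rfloor\}\le w'\le w+\lceil0.02w\rceil$, and hence
$D/2\le D'\le2D$.

For distinct $b,b'\in B$ we have $d(b_j,b'_j)>4D-2j\delta\ge0$. The tracks
therefore never collide, and $c_j(b_j)=b$ for $j\ge1$. A point $x\in P_{T+j}$ is
within $j\delta$ of $P_T$, every point of $P_T$ is within $4D$ of $B$, and each
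track has moved by at most $j\delta$. Thus for $j\ge1$ the point $x$ is within $8D$
of the position of $c_j(x)$. For $j\le w$ the positions of $b$ and $c_0(b)$ are
within $42D$. For $j\ge w$ those of $b$ and $\pi(b)$ are within $12D$.

It follows that the set in Step 5 is $8D$-separated, and that the map fixes it and
moves points by at most $20D$. This gives $(*)$ for the next round. Both rounds
define the same dendrogram at their common level, namely $0$ within the fibers of
this map and $1$ between them. The same estimates show that $\nu_i(x,x')<1$ implies
$d(x,x')\le2(8D+42D)\le a_i$.

Now fix $0\le j<2w$. A point $x\in P_{T+j}$ has the partner $b_{j+1}$, where
$b=c_j(x)$. A point $y\in P_{T+j+1}$ has the partner $b_j$, where $b=c_{j+1}(y)$.
For $j=0$ this uses $u_0(c_0(b),b)=0$. So $\C_{T+j}$ is a correspondence. For two of
its pairs $(x,y),(x',y')$ we have
$\nu_{T+j}(x,x')=u_j(c_{j+1}(y),c_{j+1}(y'))$. Since $|u_{j+1}-u_j|\le1/w$, the
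distortion is at most $1/w\le404\delta/a_{T+j}$.

Last, let $(x,y)\in\C_{T+j}$ and $b=c_{j+1}(y)$. If $j\ge1$ then $u_j$ is positive
off the diagonal, so $c_j(x)=b$ and $d(x,y)\le16D+\delta$. If $j=0$ then
$c_0(x)=c_0(b)$, so $d(x,y)\le80D+\delta+8D$. Both bounds are at most
$98D\le a_{T+j}/2$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an online algorithm which, given $\eps\in[0,1]$, $\lambda\ge\delta>0$, and a
temporal-sampling of speed $\delta$ and size $n$, runs in total time $O(n^2)$ and
outputs dendrograms $\mu_i$ and $\lambda$-local correspondences. The error of
$\mu_i$ is at most $(1+\eps)\opt(P_i)$, and the distortion between $\mu_i$ and
$\mu_{i+1}$ is $O(\Phi(\opt(P_i)))$.
\end{theorem}
\begin{proof}
Let $\chi_i=\opt(P_i)$ and $R_i=\{(x,y)\in P_i\times P_{i+1}:d(x,y)\le\delta\}$. The
correspondence $R_i$ distorts $d$ by at most $2\delta$, so
$|\chi_{i+1}-\chi_i|\le2\delta$. Set
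\[
  a_i=\max\{200\delta,\min\{\lambda,\eps\chi_i\}\},\qquad
  H_i=(1-\eps)\chi_i,\qquad L_i=H_i+2a_i,
\]
and run the algorithm above. Call level $i$ \emph{wide} if
$\min\{\lambda,\eps\chi_i\}\ge200\delta$. At a wide level let $\mu_i$ be the lift of
$(\nu_i,a_i,H_i)$. At any other level let $\mu_i=s_{P_i}+H_i$ off the diagonal. In
both cases Lemmas~\ref{lem:known} and~\ref{lem:fit} give the stated error, and
$|\mu_i-s_{P_i}|\le L_i$.

Since $\min\{\lambda,\eps\chi_i+\delta\}\le2a_i$, we have
$\delta L_i/a_i\le2\Phi(\chi_i)$. It suffices to obtain distortion
$O(\delta L_i/a_i)$. Note that $L_i\ge400\delta$, $|L_{i+1}-L_i|\le6\delta$, and
$L_{i+1}/a_{i+1}\le2L_i/a_i$.

If levels $i$ and $i+1$ are both wide, output $\C_i$. It is $\lambda$-local because
$a_i\le\lambda$. For $(x,y)\in\C_i$ and $(x,y')\in R_i$ we have
$d(y,y')\le a_i/2+\delta\le a_{i+1}$. Lemma~\ref{lem:lift} applies with
$\Delta=2\delta$, and gives distortion at most $(24+404)\delta L_i/a_i$. Otherwise
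output $R_i$. In this case $a_i\le202\delta$, and the distortion is at most
$2\delta+L_i+L_{i+1}\le3L_i\le606\delta L_i/a_i$.

A minimum spanning tree gives $s_{P_i}$ and $\chi_i$. This computation, the greedy
nets, and the nearest point maps take time $O((|P_i|+|P_{i+1}|)^2)$ per level.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Each of the two terms in the denominator of $\Phi$ has its own obstruction. In the
constructions we number the levels from $0$.

\paragraph*{Accuracy.}
When a chain splits into parallel copies, an accurate dendrogram must soon place
the copies far apart.

\begin{lemma}\label{lem:accuracy}
Even for $\lambda=\infty$, we have
$\rho^*\ge2\delta+(1-\eps)\chi\delta/(\eps\chi+\delta)$.
\end{lemma}
\begin{proof}
Let $w=\lfloor\eps\chi/\delta\rfloor+1$. Choose a positive integer $m$ such that
$g=2\chi/m$ is less than $2(w\delta-\eps\chi)$, and let $I=\{0,g,\dots,mg\}$. Let $S$
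be the star formed by gluing $m+2$ rays at their origins, and give
$\mathbb{R}\times S$ the sum metric. For $0\le i\le w$, let $P_i$ be the product of
$I$ with the set of points at distance $i\delta$ from the center of $S$. Then $P_0$
is one copy of $I$, later levels consist of $m+2$ copies, and the speed is $\delta$.
Giving distinct points the value $\chi$ within a copy, and $\chi+2i\delta$ across
copies, shows that $\opt(P_i)\le\chi$.

Let $\mu$ be a dendrogram on $P_w$ of error at most $(1+\eps)\chi$. By
Lemma~\ref{lem:known}, each copy has $\mu$-diameter at most $g+(1+\eps)\chi$.
Opposite ends of two different copies are $2\chi+2w\delta$ apart, so their
$\mu$-distance is at least
\[
  h=(1-\eps)\chi+2w\delta>g+(1+\eps)\chi.
\]
The ultrametric inequality now gives $\mu\ge h$ for every pair from different
copies. Since $|P_0|=m+1$, any correspondence between $P_0$ and $P_w$ gives some such
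pair a common partner, and so has distortion at least $h$. Composing the $w$
correspondences of a clustering yields $w\rho\ge h$. Finally,
$w\le(\eps\chi+\delta)/\delta$.
\end{proof}

\paragraph*{Locality.}
A chain cannot be cut if every link has either just split or is about to merge.

\begin{lemma}\label{lem:locality}
If $\lambda<\chi$ then $\rho^*\ge(1-\eps)\chi\delta/(3\lambda)$, even for
temporal-samplings of the real line.
\end{lemma}
\begin{proof}
Let $m=\lceil\chi/\lambda\rceil-1$ and $g=\chi/m$, so that $\lambda<g\le2\lambda$. Let
$w=\lceil g/\delta\rceil\le3\lambda/\delta$. For $0\le i\le2w$ put
\[
  P_i=\{2jg:0\le j\le m\}\cup\{2jg+ig/w:0\le j<m\}.
\]
The speed is $\delta$. Each level lies in $[0,2\chi]$, so $\opt(P_i)\le\chi$. The
level $P_w$ consists of all multiples of $g$ in this interval, and $P_0=P_{2w}$
consists of the even multiples.

Fix a \textsc{Coherent} $((1+\eps)\chi,\lambda,\rho)$-\textsc{Clustering}. Levels
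$0,\dots,w$ lie in the intervals $[2jg,(2j+1)g]$, which are more than $\lambda$
apart, so partners lie in the same interval. Under the composed correspondence,
the points $2jg$ and $(2j+1)g$ of $P_w$ therefore both have the partner
$2jg\in P_0$. Hence $\mu_w(2jg,(2j+1)g)\le w\rho$. The same argument on levels
$w,\dots,2w$, with the intervals $[(2j-1)g,2jg]$, gives
$\mu_w((2j-1)g,2jg)\le w\rho$. Thus
$w\rho\ge\mu_w(0,2\chi)\ge(1-\eps)\chi$.
\end{proof}

We can now determine the price of coherence.

\begin{theorem}\label{thm:main}
For all $\chi,\delta>0$, $\eps\in[0,1]$, and $\lambda\in[\delta,\infty]$, we have
$\rho^*=\Theta(\Phi(\chi))$, with absolute implied constants.
\end{theorem}
\begin{proof}
Since $\Phi$ is nondecreasing, Theorem~\ref{thm:upper} gives the upper bound. If
$\lambda\ge\eps\chi+\delta$, Lemma~\ref{lem:accuracy} gives $\rho^*\ge\Phi(\chi)$.
Otherwise $\Phi(\chi)=\delta+(1-\eps)\chi\delta/\lambda$. The first term is at most
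$\rho^*/2$ by Lemma~\ref{lem:accuracy}. The second is at most $\delta$ if
$\lambda\ge\chi$, and at most $3\rho^*$ if $\lambda<\chi$, by
Lemma~\ref{lem:locality}.
\end{proof}

\section{Stability}\label{sec:stab}

The output of Section~\ref{sec:online} depends on the history of the data. We now
ask what a method can do from a single point set.

\paragraph*{Obstructions.}
Call a method \emph{symmetric} if every isometry of $X$ preserves $\mu_X$. On spaces
with at most $n$ points, $n\ge2$, the method
$\mu_X=\min\{s_X+\opt(X),\,ns_X\}$ is symmetric. By Lemma~\ref{lem:known} and
$d\le ns_X$, it has optimal error and is $n$-stable. To do substantially better one
must give up both optimality and symmetry.

\begin{lemma}\label{lem:obstruct}
Suppose that a $(1+\eps)$-approximate method is $K$-stable on spaces with at most
$n$ points.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\eps=0$, then $K=\Omega(n)$.
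\item If $\eps<1$ is fixed and the method is symmetric, then $K=\Omega(n)$.
\item If $0<\eps\le1$ and $n\ge12/\eps^2$, then $K\ge1/(4\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $X$ be the path $\{0,1,\dots,m\}$, with $m\ge2$. Form the tree metric $Y$, on
$2m+3$ points, by attaching leaves $y_1,\dots,y_{m+2}$ at $m$ with distinct edge
lengths $r_i\in(1,2)$. Collapsing these leaves has distortion less than $4$. We have
$s_Y(0,y_i)=r_i$, $d(0,y_i)=r_i+m$, and $\opt(Y)=m/2$. Lemma~\ref{lem:known} forces
$\mu_Y(0,y_i)=r_i+m/2$. These values are distinct, so $\mu_Y(y_i,y_j)>m/2$ for
$i\ne j$. In every correspondence two of the $y_i$ share a partner in $X$. Hence
$K\ge m/8$.

(b) Let $X_p$ consist of $p$ equally spaced points on a circle of length $4$, with
the arc metric. Then $\opt(X_p)\le1$. Take an odd prime $p\in[n/2,n]$. By symmetry,
each $\mu_{X_p}$-ball about $0$ is a subgroup of $\mathbb{Z}/p$. So $\mu_{X_p}$ is
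constant off the diagonal, with value at least $(2-2/p)-(1+\eps)$. Every
correspondence with $X_{p-1}$ gives two points of $X_p$ a common partner, while
$d_{GH}(X_p,X_{p-1})\le2/(p-1)$. Thus $K\ge(1-\eps-2/p)(p-1)/4$.

(c) Use the proof of Lemma~\ref{lem:accuracy} with $\chi=1$, $\delta=2\eps$, $w=1$, and
$m=\lfloor1/\eps\rfloor+1$. The two levels have at most $(m+1)(m+2)\le12/\eps^2$
points each, and a correspondence of distortion at most $4\eps$. Every
correspondence between their dendrograms has distortion at least $h\ge1$.
\end{proof}

\paragraph*{Counting clusters.}
Our plan is to choose the shape of a cut first, from stable numerical invariants,
and to assign points to its leaves afterwards. Fix an integer $k\ge1$. From now on
all spaces have \emph{doubling dimension} at most $k$, meaning that each subset is a
union of $2^k$ sets of at most half its diameter. This property passes to subspaces
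and rescalings, and holds for every space with at most $2^k$ points.

We need a count of clusters which is additive over distant pieces and never jumps
by a large factor. We use a fractional packing, modeled on the measures in
Frostman's lemma. Let $\kappa(z)=1$ for $z\le0$, let $\kappa(j)=2^j$ for integers
$j\ge0$, and interpolate linearly. The slope of $\kappa$ is at most $\kappa$, so
$\kappa(z+\frac14)\le e^{1/4}\kappa(z)\le\frac43\kappa(z)$. For $\theta$ in
$J=[1,1+\frac1{12k}]$, let $W_X(\theta)$ be the largest total mass of a nonnegative
measure $\omega$ on $X$ whose closed balls satisfy
\begin{equation}\label{eq:lp}
  \omega(\ball(x,r))\le\kappa\bigl(3k(r-\theta)\bigr)
  \qquad\text{for all }x\in X,\ 0\le r\le3.
\end{equation}
We round this quantity by setting
\[
  Q_X(\theta)=\sum_S\lceil W_S(\theta)\rceil,
\]
where $S$ ranges over the $(2+\theta)$-components of $X$. By definition $W$ is
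additive over pieces more than $3$ apart, and $Q$ is additive over pieces more than
$4$ apart.

Call a correspondence $R$ \emph{$\Delta$-close} if
$|d_X(x,x')-d_Y(y,y')|\le\Delta$ for all $(x,y),(x',y')\in R$ such that one of the
two distances is at most $4$.

\begin{lemma}\label{lem:count}
Let $\theta\le\theta'$ belong to $J$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $Z\subseteq X$ is $6$-separated, then $|Z|\le Q_X(\theta)\le|X|$.
\item $Q_X(\theta)\le2Q_X(\theta')$.
\item If $X$ and $Y$ have a $(\theta'-\theta)$-close correspondence, then
$Q_X(\theta')\le Q_Y(\theta)$. In particular, $Q_X$ is nonincreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Unit masses on $Z$ satisfy~\eqref{eq:lp}, so $|Z|\le W_X\le Q_X$. No point has
mass above $1$, so $1\le W_S\le|S|$ for each component $S$.

(b) Scaling a measure by $\frac34$ shows that $W_S(\theta)\le\frac43W_S(\theta')$. We
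have $\lceil\frac43z\rceil\le2z$ for $z\ge1$: the left side is $2$ when
$z\le\frac32$, and otherwise $\frac43z+1\le2z$. Summing over the
$(2+\theta)$-components gives
$Q_X(\theta)\le2\sum_SW_S(\theta')=2W_X(\theta')\le2Q_X(\theta')$.

(c) Let $R$ be the correspondence, let $\Delta=\theta'-\theta$, and let $\omega$ be
feasible for $X$ at $\theta'$. Sets of diameter at most $1$ have mass at most $1$. By
doubling, balls of radius at most $4$ have mass at most $2^{3k}=\kappa(3k)$. Since
$\theta'\le2$, it follows that $\omega$ satisfies~\eqref{eq:lp} at $\theta'$ for all
$r\le4$. Move the mass of each point to one of its partners. If $(x,y)\in R$ and
$r\le3$, all mass arriving in $\ball(y,r)$ comes from $\ball(x,r+\Delta)$. It
therefore totals at most $\kappa(3k(r-\theta))$. This proves
$W_X(\theta')\le W_Y(\theta)$.

All partners of a $(2+\theta)$-component of $Y$ lie in a single
$(2+\theta')$-component of $X$. So $R$ restricts to a correspondence between each
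$(2+\theta')$-component $S$ of $X$ and a union $S_1\cup\dots\cup S_m$ of
$(2+\theta)$-components of $Y$, and these unions partition $Y$. The previous
paragraph and additivity give $W_S(\theta')\le\sum_jW_{S_j}(\theta)$. Take ceilings
and sum over $S$.
\end{proof}

\paragraph*{Forests.}
Call a nonincreasing function $q:[0,1]\to\mathbb{Z}_{>0}$ \emph{tame} if
$q(0)\le2q(1)$. By Lemma~\ref{lem:count}, $q_X(\tau)=Q_X(1+\tau/(12k))$ is tame. For
a tame $q$ and each integer $j\ge1$, put
\[
  \alpha_j=\sup\bigl(\{\tau:q(\tau)\ge j\}\cup\{0\}\bigr).
\]
The \emph{forest} $F(q)$ is an ultrametric space made of $p=|\{j:\alpha_j=1\}|$
\emph{trees}, with points of different trees at distance $1$. For each $j$ with
$0<\alpha_j<1$, one tree is a pair of points at distance $\alpha_j$. The other trees
are single points. There are enough trees, since $p\ge q(1)$ and at most
$q(0)\le2p$ of the $\alpha_j$ are positive. The forest has at most $q(0)$ points.

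Observe that $p=q(1^-)$, and that the number of pairs at distance $\tau\in(0,1)$ is
$q(\tau^-)-q(\tau^+)$. Hence $F(q+q')$ is the disjoint union of $F(q)$ and $F(q')$,
placed at distance $1$. The next lemma is an elementary relative of the stability of
persistence diagrams~\cite{CEH}.

\begin{lemma}\label{lem:forest}
Let $q,q'$ be tame and $\gamma\ge0$. Suppose that $q(\tau+\gamma)\le q'(\tau)$ and
$q'(\tau+\gamma)\le q(\tau)$ whenever $0\le\tau\le1-\gamma$. Then $F(q)$ and $F(q')$
have a correspondence of distortion at most $3\gamma$.
\end{lemma}
\begin{proof}
We may assume $\gamma<1$. The hypothesis gives $|\alpha_j-\alpha'_j|\le\gamma$ for all
$j$. If exactly one of $\alpha_j,\alpha'_j$ equals $1$, the other belongs to a pair,
which we stretch into two trees. If exactly one equals $0$, the other belongs to a
pair, which we contract to a point. This changes the distances in each forest by at
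most $\gamma$. The new forests have equally many trees, and their pairs are indexed
by the same values of $j$. Matching them has distortion at most $\gamma$.
\end{proof}

\paragraph*{Algorithm.}
We define a cut $\nu_X$ by placing different $4$-components at distance $1$, and
performing the following steps on each $4$-component $G$ with $|G|\ge2$.

\begin{description}[itemsep=0pt]
\item[Step 1: Compute the shape.] Find $F(q_G)$. Let it have $p$ trees, of which
$\ell$ are pairs.

\item[Step 2: Match nearby points.] Root a spanning tree of $G$ whose edges have
length at most $4$. Match a deepest leaf with a sibling if it has one, and with its
parent otherwise. Delete both, and repeat while two points remain. Let $Z$ be a
maximal $8$-separated set of matched points.

\item[Step 3: Choose the leaves.] Select $\ell$ matched pairs, taking first those
which meet $Z$. Select $p-\ell$ further points, taking first those of $Z$. Give the
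selected points the distances of $F(q_G)$, with the selected pairs as its pairs.

\item[Step 4: Assign the rest.] Put each remaining point at the same leaf as a
nearest selected point of $G$.
\end{description}

\paragraph*{Analysis.}
Steps 2--4 make arbitrary choices, but these do not affect the unlabeled tree.

\begin{lemma}\label{lem:static}
The algorithm produces a $32$-cut. If $R$ is a $\Delta$-close correspondence between
$X$ and $Y$, with $\Delta\le1$, then there is a correspondence $\C$ such that
$\dis(\nu_X,\nu_Y;\C)\le36k\Delta$, and $s_Y(y,y')\le5$ whenever $(x,y)\in\C$ and
$(x,y')\in R$.
\end{lemma}
\begin{proof}
Step 2 produces $\lfloor|G|/2\rfloor$ disjoint pairs of diameter at most $8$. An
unmatched point has a matched neighbor in the spanning tree, so every point of $G$
is within $12$ of $Z$. Lemma~\ref{lem:count} gives $2\ell\le p+\ell\le|G|$ and
$|Z|\le p$. Thus Step 3 can be carried out, and it selects all of $Z$. If
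$\nu_X(x,x')<1$, it follows that $d(x,x')\le12+8+12$.

Form a graph on $X\sqcup Y$ whose edges are the pairs of $R$, together with the pairs
at distance at most $4$ in either space. Let $X'\sqcup Y'$ be a connected component.
Both $X'$ and $Y'$ are unions of $4$-components. By additivity, once points at
distance zero are identified, $\nu_X$ restricts to $F(q_{X'})$ and $\nu_Y$ restricts to
$F(q_{Y'})$. Also $R$ restricts to a $\Delta$-close correspondence between $X'$ and
$Y'$. Lemmas~\ref{lem:count}(c) and~\ref{lem:forest}, with $\gamma=12k\Delta$, give a
correspondence between $X'$ and $Y'$ which distorts the cuts by at most $36k\Delta$.

Let $\C$ be the union of these correspondences. Both cuts equal $1$ across different
components of the graph, so $\C$ obeys the same bound. Finally, take a path in the
graph between two points of $Y'$, and replace each of its vertices in $X$ by an
$R$-partner. This gives a chain in $Y$ with steps at most $4+\Delta\le5$.
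\end{proof}

\begin{theorem}\label{thm:stable}
For every integer $k\ge1$ and $\eps\in(0,1]$, there is a $(1+\eps)$-approximate method
which is $O(k/\eps)$-stable on finite spaces of doubling dimension at most $k$. On
rational data it runs in time polynomial in $k$ and the input length. In particular,
spaces with at most $n$ points admit such a method which is
$O(\eps^{-1}\log n)$-stable.
\end{theorem}
\begin{proof}
Let $\chi=\opt(X)$. If $\chi=0$, return $d_X$. Otherwise put $a=\eps\chi$ and
$H=(1-\eps)\chi$. Run the algorithm on $(X,32d_X/a)$ to get an $a$-cut $\nu$ of $X$, and
return the lift of $(\nu,a,H)$. Lemma~\ref{lem:fit} bounds the error.

Let $\dis(d_X,d_Y;R)=\Delta$, and use primes for the parameters of $Y$. By
Lemma~\ref{lem:known} we may assume $\chi\le\chi'\le\chi+\Delta$. If
$\eps\chi\le36\Delta$, then $R$ itself distorts the outputs by at most
$\Delta+2\chi+2\chi'=O(\Delta/\eps)$. Otherwise $36\Delta/a<1$, and~\eqref{eq:ratio}
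shows that $R$ is $(36\Delta/a)$-close between the rescaled spaces. The
correspondence $\C$ of Lemma~\ref{lem:static} meets the hypothesis of
Lemma~\ref{lem:lift}, since $5a'/32\le a'$. As $L/a=L'/a'\le2/\eps$, it distorts the
outputs by at most
\[
  12\Delta/\eps+L\cdot36k\cdot36\Delta/a=O(k\Delta/\eps).
\]

It remains to compute the step functions $Q_G$. Let $n=|X|$. In~\eqref{eq:lp} only
radii which occur as distances matter. Each of these $O(n^2)$ constraints has at most
one breakpoint in $J$, and the components change at most $n$ times. So $J$ splits into
$O(n^2)$ intervals on which the components are fixed and the constraints are jointly
linear in $(\omega,\theta)$. On such an interval each $W_S$ is concave and
nonincreasing. In its interior, $\lceil W_S\rceil$ can therefore drop to an integer
$j\le n$ only at the largest $\theta$ with $W_S(\theta)\ge j$. Linear programming finds
these points, and the values of $Q_G$ between them.
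\end{proof}

\section*{Conclusion}

Theorem~\ref{thm:main} settles the worst-case price of coherence up to constants.
Two questions remain. For memoryless methods, a factor of $\log n$ separates
Lemma~\ref{lem:obstruct}(c) from Theorem~\ref{thm:stable}, and we do not know whether
any dependence on $n$ is necessary. Also, the lower bound for locality holds on the
line, but the one for accuracy uses spaces of growing dimension. The dependence on
$\eps$ may be milder in a fixed Euclidean space.

\end{document}
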